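\documentclass[aps,showkeys,preprint]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SUN}{\mathrm{SU}(N)}
\newcommand{\CTL}{\mathcal{E}}
\newcommand{\CtlSp}{\mathbb{K}_{T}}
\newcommand{\EP}{\mathfrak{e}}
\newcommand{\KSS}{\mathscr{A}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Id}{\mathbb{I}}

\begin{document}

\title{Long-Time Dynamic Homotopy and Landscape Barriers\\ in Controllable Finite-Level Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sets of controls that produce a given gate, state or observable value in a closed finite-level quantum system, when the final time $T$ is fixed and large and there may be only one control field. The only assumption on the Hamiltonians is controllability. We show that the endpoint map on unconstrained $L^{p}$ controls, $p<\infty$, lifts homotopies of any given dimension up to an error bounded by a negative power of $T$. The power is set by the length of the Lie brackets needed for controllability. Up to this error, the controls producing a gate have the homotopy groups of the loop space of $\SUN$ in any given range of degrees, the level sets of observable landscapes are connected, and every trap of such a landscape can be escaped. The same holds for bounded fields, with a smaller exponent, if the bound may be exceeded by an amount that tends to zero with increasing $T$. Unconstrained solutions that are not nearly singular on the first half of the time interval can be connected with no error. In general the error cannot be removed, nor can it decay faster than every power: for a controllable five-level system and every large $T$, some gate has two exact solutions separated by a barrier of height at least $cT^{-28}$.
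\end{abstract}

\maketitle

\section{Introduction}
A quantum control landscape assigns to each control field the value of an objective at the final time. It factors through the endpoint map, which sends a field to the propagator that it generates. The second factor, the kinematic landscape, is an explicit function on the unitary group and is well understood. Much of landscape theory rests on the expectation that, for a controllable system with adequate resources, the endpoint map adds no obstacles of its own. A search should then be able to climb from any field to the optimum \cite{Rabitz2004}, and a continuous exploration method \cite{Rothman2006} should be able to travel between any two fields with the same yield.

Dominy and Rabitz \cite{Dominy2012}, extending work of Sarychev \cite{Sarychev1991}, gave this expectation a topological form. They proved that the endpoint map is a fibration whose fibers are homotopy equivalent to the loop space of the state manifold, and deduced that level sets of observable landscapes are connected. Their theorem assumes that the control Hamiltonians generate the Lie algebra without the help of the drift, and that the final time is free. As they point out, this leaves out the usual setting of a single field and a fixed time. Boarotto and Lerario \cite{Boarotto2017} later obtained the fibration property at fixed time, under the same assumption on the control terms. For a single field, \cite{Dominy2012} treats only free-time trajectories of two-level systems, by means of Smale's theorem on regular curves \cite{Smale1958}.

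In the present paper we assume only controllability. The main result is that, at a fixed time $T$, the endpoint map lifts homotopies of any given dimension up to an error $O(T^{-1/(\nu-2)})$, where $\nu\geq 3$ bounds the length of the brackets needed to span the Lie algebra. No genericity is required of the Hamiltonians, the target or the controls being deformed. The loop space description of \cite{Dominy2012} and its consequences for connectedness therefore hold for every controllable system, up to this tolerance and in any given range of degrees. They also hold for bounded fields, with a tolerance $O(T^{-1/\nu})$ in both the endpoint and the bound. For unconstrained controls that are not nearly singular they hold exactly. Finally, a five-level example shows that a tolerance is necessary in general and that it cannot decay faster than a power of $T$. We do not determine the optimal power.

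These results bear on the debate about traps. Singular controls can produce second and higher order traps \cite{Pechen2011,Pechen2026}, and also true local optima \cite{deFouquieres2013}, whereas the two-level Landau--Zener system is known to be free of traps \cite{Pechen2012}. An argument that almost all systems are free of traps was given in \cite{Russell2017} and disputed in \cite{Zhdanov2018}. A statement about almost all systems would in any case not decide the matter for a given Hamiltonian with degeneracies or selection rules. We allow traps to exist, and bound their depth for every controllable system.

Several of the tools have precedents. Lifting up to an error is the notion of Coram and Duvall \cite{Coram1977}. Motion along brackets by oscillating controls is classical \cite{Liu1997}, as is the use of an invariant volume to neutralize a drift \cite{Lobry1974}. The main step here, Lemma \ref{lem:stirring}, produces motion along a bracket when the generators rotate in an arbitrary way, so that the usual commutator loops do not close. Loop space topology can also be recovered by inserting more and more closed loops into a trajectory, as was done for nondegenerate curves in \cite{Mostovoy2012}, but that operation lengthens the trajectory and is not a deformation. Our example is a quantitative instance of the rigidity of singular trajectories \cite{Bryant1993,Agrachev1996}.

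The paper is organized as follows. The lifting theorem is stated and proved in Section \ref{sec:lifting}. Section \ref{sec:sets} derives the topology of preimages of subsets of the group, and Section \ref{sec:quantum} applies this to gates, states and observables. The five-level example occupies Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes. Three appendices contain auxiliary arguments of a standard kind.

\section{Approximate Dynamic Homotopy}
\label{sec:lifting}
Let $G\subset\mathrm{U}(N)$ be a compact, connected, semisimple Lie group, the main case being $G=\SUN$. Its Lie algebra $\g$ carries the Hilbert--Schmidt inner product, which induces a bi-invariant distance $d$ on $G$. Consider the Schr\"odinger equation
\begin{equation}
\dot U=\Big(X_{0}+\sum_{j=1}^{m}\CTL_{j}(t)X_{j}\Big)U,\qquad U(0)=\Id,\qquad X_{j}=-iH_{j}\in\g,
\label{eqn:system}
\end{equation}
with $m\geq 1$. We assume that $X_{0},X_{1},\dots,X_{m}$, \emph{including the drift}, generate $\g$. This is equivalent to controllability \cite{Jurdjevic1972}.

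Fix $1\leq p<\infty$. The control space is $\CtlSp=L^{p}([0,T],\mathbb{R}^{m})$, and the endpoint map $\EP:\CtlSp\to G$ is $\EP(\CTL)=U(T)$. The \emph{amplitude} of a control is $\|\CTL\|_{\infty}=\max_{j}\|\CTL_{j}\|_{\infty}$, which may be infinite.

A \emph{word} of length one is one of $X_{1},\dots,X_{m}$. A word of length $l\geq 2$ is a bracket $[X_{i_{1}},[X_{i_{2}},\dots[X_{i_{l-1}},X_{i_{l}}]\dots]]$ with indices in $\{0,\dots,m\}$. Since $\g=[\g,\g]$, the words span $\g$. Fix an integer $\nu\geq 2$ such that the words of length at most $\nu$ span. The span grows strictly with the length until it fills $\g$, so $\nu=\dim G$ is always admissible.

Throughout, $c$, $C$ and $\epsilon_{0}$ denote positive constants depending only on $X_{0},\dots,X_{m}$ and $\nu$. The values of $c$ and $C$ may change from line to line. We take $\epsilon_{0}$ smaller than $1$ and than the injectivity radius of $G$. The \emph{tracks} of a homotopy $\gamma(z,s)$ are the paths $\gamma(z,\cdot)$.

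\begin{theorem}
\label{thm:lifting}
Let the system \eqref{eqn:system} be controllable. Let $0<\epsilon\leq\epsilon_{0}$, let $k\geq 1$, and suppose that
\begin{equation}
T\geq C\,k^{\nu-1}\epsilon^{2-\nu}.
\label{eqn:time}
\end{equation}
Let $K\subset\mathbb{R}^{k}$ be compact, and let $\CTL:K\to\CtlSp$ and $\gamma:K\times[0,1]\to G$ be continuous, with $\gamma(z,0)=\EP(\CTL(z))$. Then there is a continuous $\tilde\CTL:K\times[0,1]\to\CtlSp$ with $\tilde\CTL(z,0)=\CTL(z)$ such that:
\begin{enumerate}
\item $d\big(\EP(\tilde\CTL(z,s)),\gamma(z,s)\big)<\epsilon$ for all $z$ and $s$;
\item $\tilde\CTL(z,\cdot)$ is constant whenever $\gamma(z,\cdot)$ is constant;
\item if all tracks of $\gamma$ are $\Lambda$-Lipschitz, with $\Lambda\geq 1$, then
\[
1+\|\tilde\CTL(z,s)\|_{\infty}\leq\big(1+\|\CTL(z)\|_{\infty}\big)\exp\Big(\frac{C\Lambda k^{\nu-1}}{T\epsilon^{\nu-1}}\Big).
\]
\end{enumerate}
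\end{theorem}

For $\nu\geq 3$ and fixed $k$, the tolerance can thus be taken of order $T^{-1/(\nu-2)}$. For $\nu=2$, every positive tolerance is attained once $T\geq Ck$.

The proof has three steps. We first turn the drift into an additional bounded control. We then use the enlarged set of controls to push the endpoint of one trajectory in a prescribed direction. Lastly, we carry out such pushes for a whole family, using different time windows for overlapping parts of $K$.

Two elementary estimates will be used repeatedly. If $\dot R=\eta R$ and $\dot R'=\eta'R'$ start at $\Id$, then at the final time
\begin{equation}
d(R,R')\leq\int|\eta-\eta'|\,\rmd t,\qquad d\Big(R,\exp\int\eta\,\rmd t\Big)\leq C\Big(\int|\eta|\,\rmd t\Big)^{2}.
\label{eqn:elementary}
\end{equation}
The first holds because $R^{-1}R'$ has speed $|\eta-\eta'|$, and the second follows from the Dyson series. In particular $d(e^{X},e^{Y})\leq|X-Y|$.

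\subsection{The Drift as a Control}
Let $w=(w_{0},\dots,w_{m})\in L^{\infty}([0,T],\mathbb{R}^{m+1})$ satisfy $\|w\|_{\infty}\leq 1/2$ and $\int_{0}^{T}w_{0}=0$. Then $\vartheta(t)=t+\int_{0}^{t}w_{0}$ is a bi-Lipschitz bijection of $[0,T]$. Define a new control $\CTL\diamond w\in\CtlSp$ by
\begin{equation}
(\CTL\diamond w)_{j}(\vartheta(t))=\frac{\CTL_{j}(t)+w_{j}(t)}{1+w_{0}(t)},\qquad j=1,\dots,m.
\label{eqn:diamond}
\end{equation}
It depends continuously on $(\CTL,w)\in L^{p}\times L^{\infty}$ (Appendix \ref{app:continuity}). Moreover $\CTL\diamond 0=\CTL$, and
\begin{equation}
1+\|\CTL\diamond w\|_{\infty}\leq\frac{1+\|\CTL\|_{\infty}}{1-\|w\|_{\infty}}.
\label{eqn:amplitude}
\end{equation}
The trajectory of $\CTL\diamond w$, composed with $\vartheta$, has generator $(1+w_{0})X_{0}+\sum_{j}(\CTL_{j}+w_{j})X_{j}$. Hence, if $U$ is the trajectory of $\CTL$,
\begin{equation}
\EP(\CTL\diamond w)=\EP(\CTL)R(T),\qquad \dot R=\Big(\sum_{i=0}^{m}w_{i}(t)\,U(t)^{-1}X_{i}U(t)\Big)R,\quad R(0)=\Id.
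\label{eqn:interaction}
\end{equation}
The equation for $R$ has no drift, and at each instant its generators are conjugate to $X_{0},\dots,X_{m}$. However, we have no information about how the conjugating matrix $U(t)$ moves.

\subsection{Moving the Endpoint along a Bracket}
We look for a control $w$ for which the low order terms of $R$ stay bounded while one bracket term grows linearly. We do not construct it explicitly. Instead we stir a ball of possible low order terms by an incompressible flow, compute the average growth, and select a particle that does at least as well as the average.

\begin{lemma}[Stirring]
\label{lem:stirring}
Let $I$ be a compact interval, $U:I\to G$ any continuous path, $\mu\in\g$ a unit vector, and $0<r,h\leq 1$. There are $l\in\{1,\dots,\nu\}$, $D\in\g$ and $w\in L^{\infty}(I,\mathbb{R}^{m+1})$ with
\[
\langle\mu,D\rangle\geq c,\qquad|D|\leq C,\qquad\int_{I}w_{0}=0,\qquad\|w\|_{\infty}\leq\frac{Ch}{|I|\,r^{\nu-1}},
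\]
such that for every $\lambda\in[0,1]$ the propagator $R_{\lambda}$ of \eqref{eqn:interaction} over $I$, with control $\lambda w$, satisfies
\begin{equation}
d\big(R_{\lambda},\exp(\lambda^{l}hD)\big)\leq C(r+h^{2}).
\label{eqn:stirring}
\end{equation}
\end{lemma}

\begin{proof}
The finitely many words of length at most $\nu$ span $\g$, and conjugation is an isometry. So there is a word $\beta$, of some length $l\leq\nu$, for which $|\langle\mu,U^{-1}\beta U\rangle|$ has mean value at least $c$ on $I$. Rescale time linearly so that $I$ becomes $[0,L]$, where $L=h/r^{l}$.

To keep track of $\int w_{0}$, put $\hat\g=\g\oplus\mathbb{R}$ with $\mathbb{R}$ central, and
\[
Y_{0}(t)=(U^{-1}X_{0}U,1),\qquad Y_{j}(t)=(U^{-1}X_{j}U,0)\quad(j\geq 1).
\]
We regard $\beta$ also as a Lie polynomial in noncommuting letters $\mathsf{x}_{0},\dots,\mathsf{x}_{m}$. Its value on the $Y_{i}(t)$ is $\beta_{t}=(U^{-1}\beta U,0)$.

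\emph{The space of jets.} Let $\xi$ be a formal variable. Consider the nilpotent Lie algebra $\xi\hat\g\oplus\dots\oplus\xi^{l}\hat\g$, with $\xi^{l+1}=0$, as a group under the Baker--Campbell--Hausdorff product. Write its elements as $x+\xi^{l}\zeta$, where $\zeta\in\hat\g$ and $x$ lies in $\mathcal{V}=\xi\hat\g\oplus\dots\oplus\xi^{l-1}\hat\g$. The top summand is central, so the right-invariant vector field generated by $\xi Y_{i}(t)$ has the form
\[
\tilde V_{i}=V_{i}(t,x)\cdot\partial_{x}+b_{i}(t,x)\cdot\partial_{\zeta}.
\]
The coefficients are polynomial in $x$ and linear in $Y_{i}(t)$. Each $V_{i}$ is a right-invariant field on the quotient group $\mathcal{V}$. It therefore preserves Haar measure, which is Lebesgue measure. Brackets of right-invariant fields reverse sign, so for each fixed $t$ we have the identities of differential operators
\begin{equation}
\beta(\tilde V)=(-1)^{l-1}\beta_{t}\cdot\partial_{\zeta},\qquad\beta(V)=0.
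\label{eqn:word}
\end{equation}

\emph{The stirring field.} Expand $\beta=\sum_{i}\mathsf{x}_{i}P_{i}(\mathsf{x})$ in the free associative algebra. Fix a smooth function $\chi$ of integral one, supported in the open unit ball $\mathcal{B}\subset\mathcal{V}$, and put $f_{i}(t,\cdot)=P_{i}(V)\chi$. (For $l=1$, $\mathcal{V}$ is a point of mass one.) The $f_{i}$ are supported in $\mathcal{B}$ and uniformly bounded, as are their derivatives in $x$. By \eqref{eqn:word},
\begin{equation}
\dv\sum_{i}f_{i}V_{i}=\sum_{i}V_{i}f_{i}=\beta(V)\chi=0.
\label{eqn:incompressible}
\end{equation}
Let $*$ be the anti-automorphism with $\mathsf{x}_{i}^{*}=-\mathsf{x}_{i}$. It represents integration by parts, and it acts as $-1$ on Lie polynomials. Thus $\sum_{i}P_{i}^{*}\mathsf{x}_{i}=-\beta^{*}=\beta$. Since $b_{i}=\tilde V_{i}\zeta$ does not depend on $\zeta$,
\begin{equation}
\int_{\mathcal{B}}\sum_{i}f_{i}b_{i}\,\rmd x=\int_{\mathcal{B}}\chi\sum_{i}P_{i}^{*}(\tilde V)\tilde V_{i}\zeta\,\rmd x=\int_{\mathcal{B}}\chi\,\beta(\tilde V)\zeta\,\rmd x=(-1)^{l-1}\beta_{t}.
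\label{eqn:flux}
\end{equation}
Multiply all the $f_{i}$ by a common measurable sign depending only on $t$, so that the pairing of \eqref{eqn:flux} with $\mu$ becomes $|\langle\mu,\beta_{t}\rangle|$.

\emph{Selection of a particle.} Solve
\[
\dot x=\sum_{i}f_{i}(t,x)V_{i}(t,x),\qquad\dot\zeta=\sum_{i}f_{i}(t,x)b_{i}(t,x),\qquad x(0)\in\mathcal{B},\quad\zeta(0)=0.
\]
The flow of the first equation maps $\mathcal{B}$ onto itself and, by \eqref{eqn:incompressible}, preserves volume. By \eqref{eqn:flux},
\[
\int_{\mathcal{B}}\langle\mu,\zeta(L)\rangle\,\rmd x(0)=\int_{0}^{L}|\langle\mu,\beta_{t}\rangle|\,\rmd t\geq cL.
\]
Fix an initial point with $\langle\mu,\zeta(L)\rangle\geq cL/\mathrm{vol}(\mathcal{B})$. Let $D$ be the $\g$-component of $\zeta(L)/L$, and put $\omega_{i}(t)=f_{i}(t,x(t))$. All of $D$, $\omega_{i}$, $x$, $\dot x$ and $\dot\zeta$ are bounded by $C$, independently of $L$.

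\emph{Return to the group.} By construction, the curve $x+\xi^{l}\zeta$ has right logarithmic derivative $\xi\sum_{i}\omega_{i}Y_{i}$. That is,
\[
\frac{e^{\ad x}-1}{\ad x}\,\dot x+\xi^{l}\dot\zeta\equiv\xi\sum_{i}\omega_{i}Y_{i}\pmod{\xi^{l+1}}.
\]
Now project to $\g$ and give $\xi$ the real value $\lambda r$. Since $x$ and $\dot x$ have bounded coefficients, the congruence becomes an equality up to a uniform $O(\xi^{l+1})$. Let $R$ solve \eqref{eqn:interaction} with control $\xi\omega$, and put $S(t)=e^{-x(t)}R(t)e^{x(0)}$. Using $e^{x}=\Id+O(\xi)$, we obtain
\[
\dot SS^{-1}=\xi^{l}\dot\zeta+O(\xi^{l+1}).
\]
As $\xi^{l}L=\lambda^{l}h$, it follows from \eqref{eqn:elementary} that $d(S(L),\exp(\lambda^{l}hD))\leq C(rh+h^{2})$. Also $d(R(L),S(L))\leq Cr$. This gives \eqref{eqn:stirring} for the control $r\omega$.

It remains to give $\omega_{0}$ mean zero. If $l=1$, then $\omega_{0}=0$. If $l\geq 2$, then $\int\omega_{0}$ is the increment of the $\mathbb{R}$-component of the coefficient of $\xi$ in $x$, so it is bounded. By \eqref{eqn:elementary}, subtracting the mean from $\omega_{0}$ moves $R(L)$ by at most $Cr$. Finally, undoing the rescaling of time gives a control $w$ with $\|w\|_{\infty}\leq CrL/|I|=Ch/(|I|r^{l-1})$.
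\end{proof}

\subsection{The Endpoint Map Lifts Homotopies Approximately}
The particle selected above need not depend continuously on $U$ or $\mu$. We deal with this by the shifted grids familiar from dimension theory \cite{Ostrand1965}.

\begin{lemma}[One Step]
\label{lem:step}
There is a constant $\theta\in(0,1/4)$ with the following property. Assume \eqref{eqn:time}. Let $K\subset\mathbb{R}^{k}$ be compact, and let $\CTL:K\to\CtlSp$ and $W:K\to G$ be continuous, with error $\rho(z):=d(\EP(\CTL(z)),W(z))\leq\epsilon/2$. Then there is a continuous $w:K\to L^{\infty}$, with $\int w_{0}=0$ and
\[
\|w(z)\|_{\infty}\leq a:=\frac{Ck^{\nu-1}}{T\epsilon^{\nu-2}}\leq\frac12,
\]
such that:
\begin{enumerate}
\item $w(z)=0$ if $\rho(z)\leq\epsilon/8$;
\item $d\big(\EP(\CTL(z)\diamond\lambda w(z)),\EP(\CTL(z))\big)\leq\epsilon/8$ for all $\lambda\in[0,1]$;
\item $d\big(\EP(\CTL(z)\diamond w(z)),W(z)\big)\leq\rho(z)-\theta^{2}\epsilon$ if $\rho(z)\geq\epsilon/4$.
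\end{enumerate}
\end{lemma}

\begin{proof}
Write $W(z)=\EP(\CTL(z))e^{E(z)}$ with $|E(z)|=\rho(z)$. The unit vector $\mu(z)=E(z)/\rho(z)$ is uniformly continuous on $K_{1}=\{\rho\geq\epsilon/8\}$. Divide $[0,T]$ into $n=2k$ equal windows $I_{1},\dots,I_{n}$, and set
\[
h=\theta\epsilon/n,\qquad r=\theta^{2}\epsilon/n.
\]
Note that $h^{2}\leq r$.

For a small mesh $\delta>0$, the $j$th grid in $\mathbb{R}^{k}$ consists of the hyperplanes $z_{i}\in\delta(\mathbb{Z}+j/n)$, $1\leq i\leq k$. Let $\lambda_{j}(z)$ be the smaller of $1$ and $2n/\delta$ times the distance from $z$ to this grid. Each coordinate of $z$ is at distance less than $\delta/(2n)$ from at most one of the sets $\delta(\mathbb{Z}+j/n)$. So at every $z$, at least $n-k=n/2$ of the numbers $\lambda_{j}(z)$ equal $1$.

For each open cube $Q$ of the $j$th grid that meets $K_{1}$, choose $z_{Q}\in Q\cap K_{1}$. Apply Lemma \ref{lem:stirring} on $I_{j}$ to the trajectory of $\CTL(z_{Q})$ and the vector $\mu(z_{Q})$. This gives $l_{Q}$, $D_{Q}$ and $w_{Q}$, with $\|w_{Q}\|_{\infty}\leq C\theta\epsilon/(Tr^{\nu-1})$. Once $\theta$ is fixed this is the bound $a$, and $a\leq 1/2$ by \eqref{eqn:time}.

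Let $\phi:K\to[0,1]$ be continuous, equal to $0$ where $\rho\leq\epsilon/8$ and to $1$ where $\rho\geq\epsilon/4$. On the window $I_{j}$ define $w(z)=\phi(z)\lambda_{j}(z)w_{Q}$ if $z$ lies in one of the chosen cubes $Q$ of the $j$th grid, and $w(z)=0$ otherwise. This is continuous in $z$ and has property 1.

Take $\delta$ so small that two conditions hold for $z\in Q\cap K_{1}$. First, $\langle\mu(z),D_{Q}\rangle\geq c/2$. Second, replacing the trajectory of $\CTL(z_{Q})$ by that of $\CTL(z)$ moves the propagators in \eqref{eqn:stirring} by at most $r$. This is possible by uniform continuity and \eqref{eqn:elementary}, because the bounds on $D_{Q}$ and $w_{Q}$ do not depend on $\delta$.

The propagator $R(T)$ for the control $\lambda w(z)$ is the product of the propagators of the $n$ windows. Hence, summing over the chosen cubes that contain $z$,
\[
d(R(T),e^{\Delta})\leq Cnr+C(nh)^{2}\leq C\theta^{2}\epsilon,\qquad\Delta=h\sum(\lambda\phi\lambda_{j})^{l_{Q}}D_{Q},\qquad|\Delta|\leq C\theta\epsilon.
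\]
These constants do not depend on $\theta$, so property 2 holds for small $\theta$. If $\lambda=1$ and $\rho\geq\epsilon/4$, then every term of $\Delta$ pairs nonnegatively with $\mu(z)$, and at least $n/2$ terms have full weight. So $\langle\mu(z),\Delta\rangle\geq c\theta\epsilon/4$, and
\[
d(R(T),e^{E})\leq|E-\Delta|+C\theta^{2}\epsilon\leq\rho-\langle\mu,\Delta\rangle+\frac{|\Delta|^{2}}{2\rho}+C\theta^{2}\epsilon\leq\rho-\frac{c\theta\epsilon}{4}+C\theta^{2}\epsilon.
\]
For small $\theta$ this is property 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lifting}]
Choose $0=s_{0}<\dots<s_{q}=1$ so that every track of $\gamma$ moves by at most $\theta^{2}\epsilon$ on each subinterval. Suppose that $\tilde\CTL$ has been constructed up to $s_{i}$, with error at most $\epsilon/2$ there. Apply Lemma \ref{lem:step} to $\tilde\CTL(\cdot,s_{i})$ and $W=\gamma(\cdot,s_{i})$. As $s$ runs from $s_{i}$ to $s_{i+1}$, put $\tilde\CTL(z,s)=\tilde\CTL(z,s_{i})\diamond\lambda w(z)$, with $\lambda$ running from $0$ to $1$.

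Along the way the error is at most $\epsilon/2+\epsilon/8+\theta^{2}\epsilon<\epsilon$. At $s_{i+1}$ it is again at most $\epsilon/2$. Indeed, an error of at least $\epsilon/4$ has not increased, by property 3 of the lemma, and a smaller one is now at most $\epsilon/4+\epsilon/8+\theta^{2}\epsilon$. This proves assertion 1. On a constant track the error stays zero and the control is never changed, which proves assertion 2. For $\Lambda$-Lipschitz tracks we may take $q\leq C\Lambda/\epsilon$. By \eqref{eqn:amplitude}, each step multiplies $1+\|\tilde\CTL\|_{\infty}$ by at most $e^{2a}$, which proves assertion 3.
\end{proof}

\section{Topology of Dynamical Sets}
\label{sec:sets}
Following \cite{Dominy2012}, we call $\EP^{-1}(\KSS)\subset\CtlSp$ the dynamical set of a subset $\KSS\subset G$. Let $\KSS^{\epsilon}$ be the open $\epsilon$-neighborhood of $\KSS$. Let $P(\KSS)$ be the space of all continuous paths in $G$ from $\Id$ to a point of $\KSS$. This space does not involve the Hamiltonians, and for a single point it is homotopy equivalent to the loop space $\Omega G$. Sending a control to its trajectory gives a map $\tau:\EP^{-1}(\KSS)\to P(\KSS)$, which would be a homotopy equivalence if $\EP$ were a fibration.

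In this section $K$ is a finite polyhedron of dimension at most $k\geq 0$, and we assume
\begin{equation}
0<\epsilon\leq\epsilon_{0},\qquad T\geq C(k+1)^{\nu-1}\epsilon^{2-\nu}.
\label{eqn:time2}
\end{equation}
Both $K$ and $K\times[0,1]$ embed in $\mathbb{R}^{2k+2}$. We take $C$ large enough that $T\geq 4$ and that Theorem \ref{thm:lifting} applies to these parameter spaces with final time $T/4$.

\subsection{Homotopy up to a Tolerance}

\begin{theorem}
\label{thm:sets}
Let \eqref{eqn:system} be controllable, assume \eqref{eqn:time2}, and let $\KSS\subset G$ be any subset.
\begin{enumerate}
\item Every map $f:K\to P(\KSS)$ is homotopic in $P(\KSS^{\epsilon})$ to $\tau\circ\CTL$ for some map $\CTL:K\to\EP^{-1}(\KSS^{\epsilon})$.
\item Let $\CTL^{0},\CTL^{1}:K\to\EP^{-1}(\KSS)$. If $\tau\circ\CTL^{0}$ and $\tau\circ\CTL^{1}$ are homotopic in $P(\KSS)$, then $\CTL^{0}$ and $\CTL^{1}$ are homotopic in $\EP^{-1}(\KSS^{\epsilon})$.
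\item Suppose also that $T\geq C_{k}\epsilon^{-\nu}$, for a suitable constant $C_{k}$ depending on the system and on $k$. Then the controls in assertion 1 can be taken of amplitude at most $\epsilon$. If the controls in assertion 2 have amplitude at most $M$, the homotopy can be taken of amplitude at most $M+\epsilon(1+M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For assertion 1, start from the constant family at the zero control. Let $\gamma(z,\cdot)$ run backwards along $\tau(0)$ and then along $f(z)$. Lift $\gamma$ by Theorem \ref{thm:lifting}, and put $\CTL=\tilde\CTL(\cdot,1)$. The trajectories of the controls $\tilde\CTL(z,s)$ fill out a square. This square gives a homotopy, with fixed endpoints, from $\tau(\CTL(z))$ to the path $\tau(0)$ followed by $\EP(\tilde\CTL(z,\cdot))$. Moving along short geodesics replaces the second part by $\gamma(z,\cdot)$, with the endpoint staying in $\KSS^{\epsilon}$. Cancelling $\tau(0)$ against its reverse leaves $f(z)$.

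For assertion 2, put $\CTL^{\lambda}=(1-\lambda)\CTL^{0}+\lambda\CTL^{1}$, and let $f^{\lambda}$ be the given homotopy of trajectories. Let the track at $(z,\lambda)$ run backwards along $\tau(\CTL^{\lambda}(z))$ and then along $f^{\lambda}(z)$. It starts at $\EP(\CTL^{\lambda}(z))$ and ends in $\KSS$. For $\lambda=0$ and $\lambda=1$ it is a path followed by its reverse. Extend the range of $\lambda$ to $[-1,2]$, holding the controls fixed on the two added intervals and shrinking these tracks to constants. Now lift by Theorem \ref{thm:lifting}. The final stage of the lift lies in $\EP^{-1}(\KSS^{\epsilon})$. It equals $\CTL^{0}$ at $\lambda=-1$ and $\CTL^{1}$ at $\lambda=2$, since the tracks there are constant.

For assertion 3, first deform the tracks in these two constructions, with their endpoints fixed, so that they are Lipschitz with a constant depending only on $G$ and $k$. By Lemma \ref{lem:short} in Appendix \ref{app:short} this can be done while keeping the tracks at $\lambda=-1$ and $\lambda=2$ constant. The exponential factor in Theorem \ref{thm:lifting} is then at most $1+\epsilon$.
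\end{proof}

Write $[K,Z]$ for the set of free homotopy classes of maps from $K$ to $Z$. Suppose that $\KSS$ is a compact submanifold and that $\KSS^{2\epsilon}$ is a tubular neighborhood. Then the inclusions $P(\KSS)\subset P(\KSS^{\epsilon})\subset P(\KSS^{2\epsilon})$ are homotopy equivalences. Assertion 1 for $\KSS$ and assertion 2 for $\KSS^{\epsilon}$ show that $\tau$ induces a bijection
\begin{equation}
\mathrm{Image}\Big([K,\EP^{-1}(\KSS^{\epsilon})]\to[K,\EP^{-1}(\KSS^{2\epsilon})]\Big)\;\cong\;[K,P(\KSS)].
\label{eqn:persistent}
\end{equation}
Thus the homotopy classes that survive a doubling of the tolerance are exactly those that a fibration would have.

\subsection{Exact Homotopy away from Singular Controls}
For a compact interval $I\subset[0,T]$, define the \emph{regularity} of a control on $I$ by
\begin{equation}
\reg_{I}(\CTL)=\min_{|\mu|=1}\;\max_{t\in I,\;1\leq j\leq m}\big|\langle\mu,U(t)^{-1}X_{j}U(t)\rangle\big|.
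\label{eqn:reg}
\end{equation}
It depends only on the restriction of $\CTL$ to $I$. It vanishes exactly when this restriction is singular, that is, a critical point of the propagator $\EP_{I}$ over $I$.

Two facts are proved in Appendix \ref{app:section}. First, there is a constant $C_{1}$ such that, along a compact family with $\reg_{I}\geq C_{1}\sqrt\epsilon$, any error smaller than $\epsilon$ can be corrected continuously by changing the control on $I$. Second, there is a bounded control $\CTL_{*}$ on $[0,1]$ with positive regularity. We reduce $\epsilon_{0}$ so that this regularity is at least $C_{1}\sqrt{\epsilon_{0}}$.

\begin{theorem}
\label{thm:exact}
Let \eqref{eqn:system} be controllable, assume \eqref{eqn:time2}, and let $\KSS\subset G$ be any subset. Let $\mathcal{R}\subset\CtlSp$ be the set of controls with $\reg_{[0,T/2]}\geq C_{1}\sqrt\epsilon$.
\begin{enumerate}
\item Every map $K\to P(\KSS)$ is homotopic in $P(\KSS)$ to $\tau\circ\CTL$ for some $\CTL:K\to\mathcal{R}\cap\EP^{-1}(\KSS)$. These controls can be taken equal to $\CTL_{*}$ on $[0,1]$.
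\item Two maps $K\to\mathcal{R}\cap\EP^{-1}(\KSS)$ are homotopic in $\EP^{-1}(\KSS)$ if and only if their trajectories are homotopic in $P(\KSS)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=[T/2,3T/4]$, let $I$ be an interval not overlapping $J$, and consider a family with $\reg_{I}\geq C_{1}\sqrt\epsilon$. We claim that any homotopy of its endpoints can be lifted \emph{exactly}, while the controls outside $I\cup J$ follow any prescribed homotopy.

To see this, hold the controls on $I$ fixed. The desired endpoint then determines the required value of $\EP_{J}$, and we lift that homotopy by Theorem \ref{thm:lifting}. By bi-invariance, the remaining error is removed by multiplying $\EP_{I}$ by an element within $\epsilon$ of $\Id$. Lemma \ref{lem:section} does this continuously. The lift is constant at those parameters where both given homotopies are constant.

For assertion 1, repeat the proof of assertion 1 of Theorem \ref{thm:sets} with this exact lift. Start from the control made of two copies of $\CTL_{*}$ followed by zero, take $I=[1,2]$, and keep the control fixed outside $I\cup J$.

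In assertion 2 the condition is clearly necessary. For the converse, apply the claim with $I=[0,T/2]$ to deform both families, with their endpoints fixed, until they equal a translate of $\CTL_{*}$ on $[T-1,T]$. The same is then true of their linear interpolation. Now repeat the proof of assertion 2 of Theorem \ref{thm:sets}, using the exact lift with $I=[T-1,T]$.
\end{proof}

\section{Fibers and Landscape Level Sets in Quantum Control}
\label{sec:quantum}
Now let $G=\SUN$, and let the system be controllable, with one field or several. Fix $k$, take $\nu\geq 3$, and let $T$ be large. For unconstrained controls the tolerance below may be taken to be $\epsilon=O(T^{-1/(\nu-2)})$. By assertion 3 of Theorem \ref{thm:sets}, the statements about joining two controls within a tolerance also hold for fields of amplitude at most $M$. In that case $\epsilon=O(T^{-1/\nu})$, and the connecting fields have amplitude at most $M+\epsilon(1+M)$.

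\subsection{Gates}
Take $\KSS=\{W\}$. Since $\SUN$ is simply connected, $P(\KSS)$ is path connected. So any two controls producing $W$ are joined by a path along which the gate error stays below $\epsilon$. By Theorem \ref{thm:exact}, all solutions in $\mathcal{R}$ lie in a single path component of the exact fiber $\EP^{-1}(W)$. Any other component consists of controls that are nearly singular on $[0,T/2]$.

For $i\leq k$, the families of solutions parametrized by $S^{i}$ are classified by
\[
[S^{i},\Omega\SUN]=\pi_{i+1}(\SUN),
\]
both in the sense of \eqref{eqn:persistent} and in the sense of Theorem \ref{thm:exact}. If the global phase is ignored, then $\KSS$ consists of $N$ points and \eqref{eqn:persistent} gives exactly $N$ classes of solutions. These are the counts obtained in \cite{Dominy2012} for vector controls and free time.

\subsection{Pure States and Density Matrices}
For steering a density matrix $\rho_{0}$ to a point $\rho_{1}$ of its unitary orbit $\mathcal{M}$, take $\KSS=\{U:U\rho_{0}U^{\dag}=\rho_{1}\}$. This is a fiber of the bundle $\SUN\to\mathcal{M}$, so $P(\KSS)$ is weakly equivalent to $\Omega\mathcal{M}$. The orbit is a projective space or a complex flag manifold, and is simply connected. Hence any two solutions are joined up to the tolerance, and those in $\mathcal{R}$ are joined exactly. Families of solutions are classified, in the same two senses, by $[K,\Omega\mathcal{M}]$.

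\subsection{Level Sets and Traps of Observable Landscapes}
Let $J(U)=\Tr(U\rho_{0}U^{\dag}\mathcal{O})$ for a Hermitian $\mathcal{O}$, and let $L_{J}$ be a Lipschitz constant for $J$. The level sets of $\Tr(\rho\,\mathcal{O})$ on $\mathcal{M}$ are connected \cite{Atiyah1982,Dominy2012}, and so is the stabilizer of $\rho_{0}$. It follows that the level sets and superlevel sets of $J$ are connected. They are semialgebraic, hence path connected, so $P(\KSS)$ is path connected for each of them. Theorem \ref{thm:sets} now has two consequences.

First, any two controls with the same yield are joined by a path along which the yield differs from that value by at most $L_{J}\epsilon$. If both lie in $\mathcal{R}$, the yield can be kept exactly constant, by Theorem \ref{thm:exact}.

Second, any two controls $\CTL^{0}$ and $\CTL^{1}$ are joined by a path along which
\begin{equation}
J(\EP(\CTL))\geq\min\big\{J(\EP(\CTL^{0})),J(\EP(\CTL^{1}))\big\}-L_{J}\epsilon.
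\label{eqn:barrier}
\end{equation}
Among unconstrained controls we may take $\CTL^{1}$ to be a global maximizer, which exists by Theorem \ref{thm:exact}. Then \eqref{eqn:barrier} says that every trap, however degenerate, can be left for the global maximum at a temporary loss of yield $O(T^{-1/(\nu-2)})$.

\section{A Five-Level System with Disconnected Fibers}
\label{sec:example}
We now show that the tolerance is necessary. In the basis $|0\rangle,\dots,|4\rangle$, let $P=|0\rangle\langle 0|$. Let $B$ be the real symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $2,\sqrt6,\sqrt6,2$. Thus $B=2J_{x}$ for spin two. Its eigenvalues are $0,\pm2,\pm4$, and $e^{i\pi B}=\Id$.

\begin{theorem}
\label{thm:example}
The system with $H_{0}=P-\Id/5$ and the single control Hamiltonian $H_{1}=B$ is controllable on $\SU(5)$. For every sufficiently large $T$ there are a gate $W$ and two controls in $\EP^{-1}(W)$ such that every path joining them in $\CtlSp$ contains a control with $d(\EP(\CTL),W)\geq cT^{-28}$.
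\end{theorem}

The paths here may use arbitrarily large fields. The barrier surrounds the constant control $\delta=T^{-6}$. We have not tried to optimize the exponents.

\subsection{Controllability and the Singular Control}
Put $P_{j}=|j\rangle\langle j|$, and let $B_{j}$ be the part of $B$ that couples $j$ and $j+1$. Suppose that a Lie algebra contains $iP_{j}$ and $i(B_{j}+\dots+B_{3})$. Then it contains $[P_{j},B_{j}]$ and $i[P_{j},[P_{j},B_{j}]]=iB_{j}$. It also contains their bracket, a nonzero multiple of $i(P_{j}-P_{j+1})$. By induction $iP$ and $iB$ generate $\mathfrak{u}(5)$, so the system is controllable. The scalar term of $H_{0}$ contributes the same phase to all propagators, and we drop it.

Put $H=P+\delta B$ and $W=e^{-iHT}$. We construct a matrix $\mu$ that commutes with $H$ and will measure the barrier.

Let $B'$ be the compression of $B$ to the span of $|1\rangle,\dots,|4\rangle$. Its eigenvalues $q_{1},\dots,q_{4}$ are the roots of $x^{4}-16x^{2}+24$, and are distinct and nonzero. Its real unit eigenvectors $|q_{k}\rangle$ have couplings $c_{k}=\langle 0|B|q_{k}\rangle=2\langle 1|q_{k}\rangle\neq 0$. We have
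\[
\Tr B'^{2}=32,\qquad\Tr B'^{4}=416,\qquad\langle 1|B'^{2}|1\rangle=6,\qquad\langle 1|B'^{4}|1\rangle=72,
\]
and the odd powers of $B'$ have zero diagonal. Hence the polynomial $\Pi(x)=x^{3}-x^{2}-13x+6$ satisfies
\begin{equation}
\sum_{k}\Pi(q_{k})q_{k}=0,\qquad\sum_{k}\Pi(q_{k})c_{k}^{2}=0,\qquad\sum_{k}\Pi(q_{k})c_{k}^{2}q_{k}=-24.
\label{eqn:moments}
\end{equation}

By analytic perturbation theory \cite{Kato1966}, $H$ has a real orthonormal eigenbasis $e_{0},\dots,e_{4}$ within $O(\delta)$ of $|0\rangle,|q_{1}\rangle,\dots,|q_{4}\rangle$. The eigenvalues are $E_{0}=1+O(\delta^{2})$ and $E_{k}=\delta q_{k}+O(\delta^{2})$. Matrix entries below refer to this basis. Let $\mu$ be diagonal in this basis, with real entries $\mu_{0}=0,\mu_{1},\dots,\mu_{4}$, and put
\[
F(v)=\Tr\big(\mu\,e^{ivB}Pe^{-ivB}\big).
\]
This is an even trigonometric polynomial of period $\pi$, hence a polynomial in $\sin^{2}v$, of degree at most four. Let $\kappa$ be the coefficient of $\sin^{2}v$.

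At $\delta=0$, the linear functionals $\Tr(\mu B)$ and $\kappa$ are $\sum\mu_{k}q_{k}$ and $\sum\mu_{k}c_{k}^{2}$. They are independent, because the $q_{k}$ have both signs. By \eqref{eqn:moments} we can therefore choose $\mu_{k}=\Pi(q_{k})+O(\delta)$ so that
\begin{equation}
\Tr(\mu B)=0,\qquad\kappa=24\delta.
\label{eqn:multiplier}
\end{equation}

We need two properties of $\mu$. The first is that, for small $\delta$,
\begin{equation}
F(v)-F(0)\geq\kappa\sin^{2}v\qquad\text{for all real }v.
\label{eqn:kick}
\end{equation}
Indeed, $e^{ivB}|0\rangle$ has components $\binom{4}{j}^{1/2}\cos^{4-j}v\,(i\sin v)^{j}$, which are alternately real and imaginary. At $\delta=0$ the odd part of $\Pi$ therefore does not contribute to $F$, and the even part $6-B'^{2}$ gives
\[
F(v)=\sin^{4}v\,\big(12\cos^{4}v+8\cos^{2}v\sin^{2}v+2\sin^{4}v\big).
\]
The factor multiplying $\sin^{4}v$ is strictly positive. For small $\delta$ the same holds for the corresponding factor in $F(v)-F(0)-\kappa\sin^{2}v$, which proves \eqref{eqn:kick}.

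For the second property, put $Y(t)=e^{iHt}\,i[B,H]\,e^{-iHt}$ and $\Gamma(t)=-\frac i2\Tr(\mu[Y(t),Y(0)])$. With $\omega_{jk}=E_{j}-E_{k}$,
\[
\Gamma(t)=\frac12\sum_{j,k}(\mu_{j}-\mu_{k})\omega_{jk}^{2}B_{jk}^{2}\sin\omega_{jk}t,\qquad\kappa=\frac12F''(0)=-\frac12\sum_{j,k}(\mu_{j}-\mu_{k})\omega_{jk}B_{jk}^{2}.
\]
For distinct $j,k\geq 1$, both $\omega_{jk}$ and $B_{jk}$ are $O(\delta)$. Setting $n_{k}=\mu_{k}\omega_{0k}B_{0k}^{2}$, we find
\[
\Gamma(t)=-\sum_{k}n_{k}\omega_{0k}\sin\omega_{0k}t+O(\delta^{2}),\qquad\sum_{k}n_{k}=\kappa+O(\delta^{2}),\qquad\sum_{k}n_{k}q_{k}=-24+O(\delta).
\]
Expanding with $\omega_{0k}=1-\delta q_{k}+O(\delta^{2})$ and using $\kappa=24\delta$ gives
\begin{equation}
\Gamma(t)=-\kappa\,(2\sin t+t\cos t)+O(\delta^{2}T^{2}),\qquad 0\leq t\leq T.
\label{eqn:kernel}
\end{equation}

\subsection{The Barrier}
For any control, put
\[
v(t)=\int_{0}^{t}(\CTL-\delta),\qquad\mathcal{N}(\CTL)=\int_{0}^{T}\sin^{2}v\,\rmd t.
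\]
The functional $\mathcal{N}$ is continuous on $\CtlSp$ and vanishes at the solution $\CTL\equiv\delta$. For large $T$, Theorem \ref{thm:exact} gives a second solution that begins with the nonzero pulse $\CTL_{*}$, and for it $\mathcal{N}\geq c$. Any path between the two solutions thus contains a control with $\mathcal{N}=T^{-20}$. Fix such a control, and let $\epsilon=d(\EP(\CTL),W)$. We must show that $\epsilon\geq cT^{-28}$, and may assume that $\epsilon\leq T^{-28}$.

Write $U(t)=e^{-iv(t)B}e^{-iHt}R(t)$ and $f=\sin v\cos v$. Then $i\dot R=\eta R$, where, by $\pi$-periodicity in $v$,
\[
\eta(t)=e^{iHt}\big(e^{ivB}Pe^{-ivB}-P\big)e^{-iHt}=f(t)Y(t)+O(\sin^{2}v).
\]
We have $\int f^{2}\leq\mathcal{N}$ and $\int|\sin v|\leq\alpha$, where $\alpha=\sqrt{T\mathcal{N}}=T^{-19/2}$. The Magnus expansion gives $R(T)=e^{-i\Theta}$, with
\begin{equation}
\Theta=\int_{0}^{T}\eta\,\rmd t-\frac i2\iint_{s<t}[\eta(t),\eta(s)]\,\rmd s\,\rmd t+O(\alpha^{3})=\int_{0}^{T}fY\,\rmd t+O(T^{-19}).
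\label{eqn:magnus}
\end{equation}

\emph{The endpoint condition.} Put $B_{T}=e^{iHT}Be^{-iHT}$. Then $W^{-1}U(T)=e^{-iv(T)B_{T}}R(T)$ is at distance $\epsilon$ from $\Id$. So $v(T)$ is congruent modulo $\pi$ to a number $v_{T}=O(\alpha)$, and
\begin{equation}
\Theta=-v_{T}B_{T}+O(\epsilon).
\label{eqn:endpoint}
\end{equation}
By \eqref{eqn:multiplier}, this implies
\begin{equation}
\Tr(\mu\Theta)\leq C\epsilon.
\label{eqn:upper}
\end{equation}
Compare the $(1,1)$ entries of \eqref{eqn:magnus} and \eqref{eqn:endpoint}. Since $Y_{11}=0$ and $B_{11}\to q_{1}\neq 0$, we get $v_{T}=O(T^{-19})$. Since $B_{01}\to c_{1}\neq 0$, the $(0,1)$ entries then give $\int fe^{i\omega_{01}t}\,\rmd t=O(T^{-19})$. Therefore
\begin{equation}
\int_{0}^{T}f(t)e^{it}\,\rmd t=O(T^{-19}+\delta T\alpha)=O(T^{-29/2}).
\label{eqn:resonance}
\end{equation}

\emph{The lower bound.} Let $\varphi$ and $\psi$ solve $\ddot\varphi+\varphi=f$ and $\ddot\psi+\psi=\varphi$ with zero initial data. They are the convolutions of $f$ with $\sin t$ and with $(\sin t-t\cos t)/2$. So the convolution of $f$ with $2\sin t+t\cos t$ is $3\varphi-2\psi$.

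Pair \eqref{eqn:magnus} with $\mu$. Since $\mu$ commutes with $H$, we have $\Tr(\mu\eta)=F(v)-F(0)$. Using \eqref{eqn:kick} and then \eqref{eqn:kernel},
\begin{align}
\Tr(\mu\Theta)&\geq\kappa\mathcal{N}+\iint_{s<t}\Gamma(t-s)f(t)f(s)\,\rmd s\,\rmd t-C(\alpha\mathcal{N}+\alpha^{3})\nonumber\\
&\geq\kappa\Big(\mathcal{N}-\int_{0}^{T}f\,(3\varphi-2\psi)\,\rmd t\Big)-C(\alpha^{3}+\delta^{2}T^{2}\alpha^{2}).
\label{eqn:lower}
\end{align}
The last error term is $O(T^{-57/2})$. Direct differentiation verifies the identity
\[
f\,(f-3\varphi+2\psi)=\ddot\varphi^{2}+\dot\varphi^{2}+\dot\Psi,\qquad\Psi=2\dot\varphi\psi-2\varphi\dot\psi-\varphi\dot\varphi.
\]
By \eqref{eqn:resonance}, $\varphi(T)$ and $\dot\varphi(T)$ are $O(T^{-29/2})$. Also $\psi$ and $\dot\psi$ are bounded by $T\alpha=T^{-17/2}$. Hence $\Psi(T)=O(T^{-23})$. Since $\varphi(0)=0$, we have $\int\varphi^{2}\leq T^{2}\int\dot\varphi^{2}$, and so $\int f^{2}\leq 2T^{2}\int(\ddot\varphi^{2}+\dot\varphi^{2})$. The factor multiplying $\kappa$ in \eqref{eqn:lower} is therefore at least
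\[
\mathcal{N}-\int f^{2}+\frac{1}{2T^{2}}\int f^{2}-CT^{-23}\geq\frac{\mathcal{N}}{2T^{2}}-CT^{-23}=\Big(\frac12-o(1)\Big)T^{-22}.
\]
With $\kappa=24T^{-6}$, this gives $\Tr(\mu\Theta)\geq(12-o(1))T^{-28}$. Together with \eqref{eqn:upper}, it proves Theorem \ref{thm:example}.

\section{Conclusions}
\label{sec:conclusion}
Controllability alone determines the low-dimensional topology of a finite-level quantum control problem at long fixed times, up to a tolerance that decays as a power of the time. Within this tolerance, dynamical sets have the homotopy classes predicted by the fibration theorem of \cite{Dominy2012}, even with a single field. Observable landscapes then have connected level sets and no deep traps. For unconstrained controls, every departure from the exact homotopy classification involves nearly singular controls. The five-level example shows that such departures can occur at all large times, with barriers that are only polynomially small.

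The upper and lower exponents are far apart, and we have not tracked how the constants depend on the number of levels. The paths constructed here are not gradient paths, so the results bound the obstacles in a landscape but not the running time of any particular algorithm. For bounded fields, the proof needs a small allowance above the bound, and makes no claim about a bound that is enforced strictly.

\appendix

\section{Continuity of the Time Change}
\label{app:continuity}
Write $\CTL\diamond w=\mathcal{F}\circ\vartheta^{-1}$, where $\mathcal{F}$ is the right side of \eqref{eqn:diamond}. Clearly $\mathcal{F}\in L^{p}$ depends continuously on $(\CTL,w)\in L^{p}\times L^{\infty}$. Since $1/2\leq\dot\vartheta\leq 3/2$, composition with $\vartheta^{-1}$ is a linear operator on $L^{p}$ of norm at most $3/2$. If $w$ converges in $L^{\infty}$, then $\vartheta^{-1}$ converges uniformly, so these operators converge on every continuous function. Continuous functions are dense in $L^{p}$ for $p<\infty$, so the operators converge strongly. Together with the uniform bound, this gives joint continuity.

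\section{Homotopies with Short Tracks}
\label{app:short}
The following is a relative form of the known bound on the width of homotopies \cite{Calder1980}.

\begin{lemma}
\label{lem:short}
For each $k$ there is a constant $\Lambda_{k}$, depending only on $G$ and $k$, with the following property. Let $K$ be a finite polyhedron of dimension at most $k$. Let $\gamma:K\times[0,1]\to G$ have constant tracks over a subpolyhedron $K_{0}$. Then $\gamma$ can be deformed, relative to $K\times\{0,1\}\cup K_{0}\times[0,1]$, so that all tracks are $\Lambda_{k}$-Lipschitz.
\end{lemma}

\begin{proof}
By left translation we may assume that the tracks start at $\Id$. Replacing them by fine broken geodesics, we may assume that they form a continuous family of $H^{1}$ paths. Call the $L^{2}$ norm of the velocity the size of a path.

Since $G$ has positive Ricci curvature, there is a $\Lambda$ such that every geodesic of length at least $\Lambda$ has index greater than $k$. Let $x$ not be conjugate to $\Id$, and let $\Lambda'\geq\Lambda$. By Morse theory \cite{Milnor1963,Palais1963}, the space of $H^{1}$ paths from $\Id$ to $x$ is $k$-connected relative to the paths of size less than $\Lambda'$.

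Triangulate $(K,K_{0})$ so finely that, over each simplex, the endpoints of the tracks lie within $\epsilon_{0}$ of one such point $x$. Multiplying a track by $\exp(s\log(\gamma(z,1)^{-1}x))$ turns it into a path ending at $x$. This operation is invertible and changes the size by at most one. Proceed by induction over the skeleta, leaving $K_{0}$ fixed. If the sizes over the boundary of a simplex are less than $\Lambda'$, then relative connectivity gives a deformation, fixed on the boundary, after which the sizes over the simplex are less than $\Lambda'+2$. The same identifications extend the deformation over the higher simplices.

In the end all sizes are less than $\Lambda+2k+2$. The tracks are then uniformly H\"older continuous. We may therefore deform them to broken geodesics with a fixed number of short pieces, and these are uniformly Lipschitz.
\end{proof}

\section{Local Cross-Sections at Regular Controls}
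\label{app:section}

\begin{lemma}
\label{lem:section}
Let $\CTL(z)$ be a continuous family of controls on an interval $I$, parametrized by a compact metric space, with $\reg_{I}(\CTL(z))\geq\varrho>0$. Then there is a continuous family of controls $\sigma(z,V)$ on $I$, defined for $d(V,\Id)\leq c\varrho^{2}$, such that $\sigma(z,\Id)=\CTL(z)$ and $\EP_{I}(\sigma(z,V))=\EP_{I}(\CTL(z))V$. The constant $c$ does not depend on $I$.
\end{lemma}

\begin{proof}
Write $\EP_{I}(\CTL(z)+u)=\EP_{I}(\CTL(z))\exp\Phi_{z}(u)$. By the Dyson series, $\Phi_{z}$ is smooth on a fixed ball in $L^{1}(I,\mathbb{R}^{m})$, with second derivative bounded independently of $z$ and $I$. Its differential at zero is $A_{z}u=\int_{I}\sum_{j}u_{j}U^{-1}X_{j}U\,\rmd t$, with $U$ started at the left end of $I$.

Consider the image under $A_{z}$ of the bounded functions in the unit ball of $L^{1}$. It is convex, and its support function is the maximum appearing in \eqref{eqn:reg}. So it contains the open ball of radius $\varrho$. Thus $A_{z}$ has a right inverse $S_{z}$ with values in $L^{\infty}$, whose norm into $L^{1}$ is at most $C/\varrho$. Near any $z_{0}$, the formula $S_{z_{0}}(A_{z}S_{z_{0}})^{-1}$ gives a continuous choice, and a partition of unity gives a global one.

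The map $X\mapsto\Phi_{z}(S_{z}X)$ fixes $0$, and its derivative is within $C|X|/\varrho^{2}$ of the identity. By the contraction principle it has an inverse on a ball of radius $c\varrho^{2}$, continuous in $z$. Let $X$ be the preimage of $\log V$, and put $\sigma(z,V)=\CTL(z)+S_{z}X$.
\end{proof}

It remains to construct the regular pulse $\CTL_{*}$. Partition $[0,1]$ into $m+1$ measurable sets, each of positive measure in every subinterval. Let $\CTL_{*}$ equal zero on the first set, and the $m$ coordinate vectors on the others.

Given $\mu$, consider the space of $X\in\g$ for which $\langle\mu,U^{-1}XU\rangle$ vanishes identically on $[0,1]$. For such an $X$, differentiation gives
\[
\langle\mu,U^{-1}[X,X_{0}]U\rangle+\sum_{j}\CTL_{*j}\,\langle\mu,U^{-1}[X,X_{j}]U\rangle=0
\]
almost everywhere. The pairings are continuous in $t$, so by the choice of $\CTL_{*}$ each of them vanishes identically. The space is therefore invariant under every $\ad X_{i}$. If it contains $X_{1},\dots,X_{m}$, then it contains all words, and $\mu=0$. Hence $\reg_{[0,1]}(\CTL_{*})>0$.

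\end{document}
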